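\documentclass[5p,times,twocolumn]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Znn}{\mathbb{Z}_{\ge 0}}
\newcommand{\Zpos}{\mathbb{Z}_{>0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}\par\nopagebreak}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Quota and population monotonicity are compatible up to doubly logarithmically many seats per changed state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Already with four states, every apportionment solution that satisfies quota sometimes transfers a seat between two states whose populations have not changed. We ask how many seats must be transferred. Under Hamilton's method, a change in one state can move almost half of the house among the others. For $n$ states and houses of at most $H$ seats, we construct a deterministic, order-preserving, polynomial-time quota solution with the following property. If $k$ populations change, and the house size changes arbitrarily within the cap, then only $O((k+1)\log\log(nH))$ seats move against the direction of their states' quotas. Conversely, every deterministic quota solution admits a change in one state that transfers $\Omega(\min\{\log n,\log\log H\})$ seats among the others. The optimal worst-case transfer caused by one state is therefore $\Theta(\log\log H)$ when $\log H\le n\le H$. With no cap on the house size, it is $\log n$ up to a factor $O(\log^* n)$, but it rises to $\Omega(\sqrt n)$ if the Alabama paradox must be excluded entirely. The bounds are asymptotic, and the solutions we construct are not required to be homogeneous.
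\end{abstract}

\end{frontmatter}

\section{Introduction}

An apportionment solution divides the seats of a legislature among states according to their populations. Two demands dominate the theory. Quota asks that each state receive its proportional share, rounded up or down. Population monotonicity asks that seats not pass from a growing state to a shrinking one, and in particular that they not pass between two states whose populations stay the same.

Balinski and Young \cite{BY} showed that the two demands conflict under regularity assumptions. G\"olz, Peters, and Procaccia \cite{GPP} removed those assumptions using five states. Varshney \cite{V} then did so with four states, allowing the house sizes to differ. His proof uses nothing but the ban on transfers between unchanged states, and he closes by observing that such a theorem leaves the severity of the conflict undetermined.

Severity is what a designer who is committed to quota needs to know. The impossibility proofs force one misplaced seat, whereas the best-known quota method can misplace almost half of the house. Take $2r+1$ seats, $r$ states of population $2$, $r$ states of population $6$, and one state of population $3$. Hamilton's largest-remainder method gives these states $0$, $2$, and $1$ seats each. If the last population becomes $5$, every state gets one seat. The state that changed keeps its delegation, while $r$ seats move among the others.

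Earlier quantitative work addresses different questions. Janson and Linusson \cite{JL} and McCune \cite{McC} compute how often Hamilton's method shows the Alabama paradox. Cembrano et al.\ \cite{CCSTV} show that stationary divisor methods, which are exactly monotone, can miss quota by an amount linear in the house size. They recover both axioms by randomizing and meeting the house size only in expectation. There are also quota methods that avoid the Alabama paradox \cite{BY75,Still,GPP}. We know of no earlier quota solution whose worst-case number of transfers is sublinear in the number of states, and of no earlier unbounded lower bound, valid for all quota solutions, for a change in a single state.

This paper keeps quota and the house size exact and determines the order of the unavoidable transfer. For $n$ states and at most $H$ seats, there are three results.
\begin{enumerate}
\item Some deterministic quota solution confines all population and Alabama paradoxes to $O((k+1)\log\log(nH))$ seats whenever $k$ populations change. Another achieves $O((k+1)\log n\log^* n)$ with no cap $H$ (Theorem~\ref{thm:upper}).
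\item Under every deterministic quota solution, some change in one state transfers $\Omega(\min\{\log n,\log\log H\})$ seats among the others, even at a fixed house size (Theorem~\ref{thm:lower}). The optimum for one changed state is thus
\[
\Theta(\log\log H)\qquad\text{for }\log H\le n\le H.
\]
\item For house monotone quota solutions, and for lotteries over them, the lower bound is exponentially larger: $\Omega(\min\{n,\log H/\log\log H\}^{1/2})$ (Theorem~\ref{thm:house}).
\end{enumerate}
These are statements about growth rates. We have not optimized the constants, which are too large to be informative for an existing legislature.

Several tools come from elsewhere. The description of seats as jobs with release times and deadlines is that of Steiner and Yeomans \cite{SY}. We use deterministic coin tossing \cite{CV,GPS} and the hierarchies that Mehlhorn, Sundar, and Uhrig built from it \cite{MSU}. Our rounding of dyadic sums resembles the tree mechanism for private counting \cite{DNPR}, and its analysis uses the principle that monotone conservative maps are $\ell_1$-contractions \cite{CT}. The stability of sequential picking appears in the work of Berger et al.\ \cite{BKPTW} on memoryless task assignment, a problem close in spirit to ours. The recursion behind Theorem~\ref{thm:lower} is modeled on Schmidt's discrepancy bound \cite{Schmidt}.

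\section{Model and a reduction lemma}

There are $n\ge4$ states. An input is a pair $(p,h)\in\Zpos^n\times\Zpos$. Its total population is $P=\sum_ip_i$, and its quotas are $q_i=hp_i/P$. A \emph{solution} $f$ assigns to each input a vector $a\in\Znn^n$ with sum $h$. The \emph{roundings} of a number $x$ are $\lfloor x\rfloor$ and $\lceil x\rceil$.

A \emph{quota solution} always makes $a_i$ a rounding of $q_i$. A solution is \emph{order-preserving} if $p_i>p_j$ implies $a_i\ge a_j$, and \emph{house monotone} if $f(p,h)\le f(p,h+1)$ coordinatewise. Logarithms have base two, $\log^*$ is the iterated logarithm, $x_+=\max\{x,0\}$, and all implied constants are absolute.

\begin{definition}
A \emph{comparison} is a pair of inputs $(p,h)$ and $(p',h')$, with quotas $q,q'$ and allocations $a,a'$. Let $U$ be the set of \emph{unchanged} states, those with $p_i=p_i'$. The \emph{transfer} of the comparison is
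\[
\tau=\min\Bigl\{\sum_{i\in U}(a_i-a_i')_+,\ \sum_{i\in U}(a_i'-a_i)_+\Bigr\}.
\]
State $i$ is \emph{contrary} if $q_i'\ge q_i$ and $a_i'<a_i$, or if $q_i'\le q_i$ and $a_i'>a_i$.
\end{definition}

Population monotonicity implies $\tau=0$ \cite[Lemma~1]{V}. We prove lower bounds for $\tau$ and upper bounds for the number of contrary states. The latter quantity controls all the usual paradoxes.

\begin{lemma}\label{lem:contrary}
Under a quota solution, each contrary state gains or loses exactly one seat, and $\tau$ is at most the number of contrary states. Every victim of the Alabama paradox is contrary. If $i$ loses seats and $j$ gains seats although $p_i'/p_i\ge p_j'/p_j$, then $i$ or $j$ is contrary.
\end{lemma}

\begin{proof}
If $q_i'\ge q_i$, then $a_i'\ge\lfloor q_i\rfloor\ge a_i-1$, and the opposite case is symmetric. The quotas in $U$ are all multiplied by one factor, so all losers in $U$ or all gainers in $U$ are contrary. Enlarging the house with $p$ fixed raises every quota. In the last statement $q_i'/q_i\ge q_j'/q_j$, so the first ratio is at least one or the second is at most one.
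\end{proof}

It is easier to prescribe the multiplier $\lambda=h/P$ than the house size. We call $\lambda$ \emph{time}. A \emph{scheme} assigns an integer vector $F(p,\lambda)$ to each $\lambda>0$ and each population vector $p$ on any subset of the states. Fix $H\le\infty$ and $K\ge1$. A scheme is \emph{$K$-stable} if the following hold whenever all pairs $(p,\lambda)$ involved satisfy $\lambda p_i\le H$ for every $i$.
\begin{enumerate}
\item[(S1)] $F_i(p,\lambda)$ is a rounding of $\lambda p_i$.
\item[(S2)] $|\sum_iF_i(p,\lambda)-\lambda P|\le K$.
\item[(S3)] $\sum_i(F_i(p,\lambda)-F_i(p,\lambda'))_+\le K$ for $\lambda<\lambda'$.
\item[(S4)] Adding a state at fixed $\lambda$ changes the entries of the other states by at most $K$ in $\ell_1$ norm.
\end{enumerate}

\begin{lemma}[Reduction]\label{lem:reduction}
A $K$-stable scheme yields an order-preserving quota solution on house sizes up to $H$ under which every comparison with $k$ changed states has $O((k+1)K)$ contrary states.
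\end{lemma}

\begin{proof}
Rank the states by decreasing population, breaking ties by index. Let $a^*$ be the decreasing rearrangement of a vector $a$ along this ranking. Rearrangement preserves (S1), because the floors and the ceilings are already decreasing. If $m_t(a)$ counts the entries that are at least $t$, then
\begin{equation}\label{eq:sort}
\begin{aligned}
\sum_i(a_i^*-b_i^*)_+&=\sum_{t\ge1}(m_t(a)-m_t(b))_+\\
&\le\sum_i(a_i-b_i)_+ .
\end{aligned}
\end{equation}
So $F^*$ satisfies (S1)--(S3). Suppose that adding state $i$ produces the vector $b$. The old states with $b^*_j\ge t$ form an initial segment of their own ranking. Its length is the number of old states with $b_j\ge t$, plus $\mathbf 1[b_i\ge t]-\mathbf 1[b_i^*\ge t]$. Since $|b_i-b_i^*|\le1$, the scheme $F^*$ satisfies (S4) with $K+1$.

To obtain $f(p,h)$, switch at most $K$ entries of $F^*(p,h/P)$ to their other rounding so that the sum is $h$, and rearrange again. By \eqref{eq:sort}, the result is within $K$ of $F^*(p,h/P)$ in $\ell_1$ norm.

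In a comparison we may assume $\lambda=h/P\le h'/P'=\lambda'$. Pass from $p$ to $p'$ at time $\lambda$ by $k$ deletions and $k$ additions, and then advance to $\lambda'$. Throughout, time multiplied by population stays at most $H$. The unchanged states lose at most $3K+2k(K+1)$ seats in total. If $\lambda=\lambda'$, the same bound holds for their gains. At most $k$ other states can be contrary.
\end{proof}

\section{A nearly monotone quota solution}

\begin{theorem}\label{thm:upper}
Let $n\ge4$.
\begin{enumerate}
\item[(A)] For each integer $H\ge2$, there is an order-preserving quota solution on house sizes up to $H$ under which every comparison with $k$ changed states has $O((k+1)\log\log(nH))$ contrary states.
\item[(B)] There is an order-preserving quota solution on all house sizes under which every such comparison has $O((k+1)\log n\log^*n)$ contrary states.
\end{enumerate}
Both can be evaluated in time polynomial in the input length and, in case (A), in $\log H$.
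\end{theorem}

We construct a stable scheme in two stages. The first rounds a family of increasing functions of time, of which only $O(1)$ are active at each time scale. The second packs the states into such a family, in a way that one extra state barely disturbs.

\step{Rounding a sequence.}

\begin{lemma}[\cite{CV,GPS}]\label{lem:blocks}
There is a polynomial-time rule that cuts any sequence of two or more distinct labels from $\{1,\dots,n^2\}$ into blocks of two to five consecutive terms. Whether it cuts at a given gap depends only on the part of the sequence within distance $\rho=O(\log^*n)$.
\end{lemma}

\begin{proof}
Deterministic coin tossing selects, with this locality, a maximal set of pairwise nonadjacent positions. Consecutive selected positions are two or three apart. Cut just before each selected position, unless it is position one, position two, or the last position.
\end{proof}

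A one-term sequence is regarded as a single block. We call the integers $s\ge0$ \emph{levels}, and we consider finitely supported sequences $w$ with $w_s\in[0,1)$. The levels are organized into a hierarchy in one of two ways.
\begin{enumerate}
\item[(A)] The nodes are the dyadic intervals of $\Znn$. Each sequence considered is supported on some interval of $L\ge2$ levels. Put $D=\log L$.
\item[(B)] The sequence is supported on a given set $I$ of levels, which carry distinct labels from $\{1,\dots,n^2\}$. Start from singletons and apply Lemma~\ref{lem:blocks} $\lceil2\log n\rceil$ times, giving each block the label of its first term. The singletons and blocks are the nodes. Put $D=\log n\log^*n$.
\end{enumerate}
In setting (B), two hierarchies are \emph{neighbors} if their labeled sets agree outside an interval of $O(\log n)$ levels. In setting (A), the only hierarchy is its own neighbor.

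\begin{lemma}\label{lem:sequence}
Roundings $\nu_s$ of the numbers $w_s$ can be chosen so that:
\begin{enumerate}
\item[(i)] $|\sum_s(\nu_s-w_s)|=O(D)$;
\item[(ii)] if $w$ and $w'$ have neighboring hierarchies and differ at $O(1)$ levels $s\le t$, then $\sum_{s\le t}|\nu_s-\nu_s'|=O(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $w(J)=\sum_{s\in J}w_s$. For an internal node $J$, let
\[
\chi(J)=\lfloor w(J)\rfloor-\sum_{J'\text{ child of }J}\lfloor w(J')\rfloor\in\{0,\dots,4\}.
\]
Let $z_s$ be the sum of $\chi(J)$ over the nodes with $\max J=s$. Starting with $c_{-1}=0$, let $\nu_s$ be the rounding of $w_s$ nearest to the integer $c_{s-1}+z_s$, and put $c_s=c_{s-1}+z_s-\nu_s$.

For (i), note that $\sum_{s\le t}z_s$ is the sum of $\lfloor w(J)\rfloor$ over the maximal nodes inside $[0,t]$. Only $O(D)$ of these nodes meet the support. In (A) they have distinct lengths, and in (B) there are at most four of each height. Hence $Z_t=\sum_{s\le t}(z_s-w_s)$ is $O(D)$.

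Put $E_t=\sum_{s\le t}(\nu_s-w_s)=Z_t-c_t$. If $c_t>0$, then $\nu_t=\lceil w_t\rceil$, so $E_{t-1}\le E_t<Z_t$. If $c_t<0$, the inequalities are reversed. Thus $E_t$ always lies between $E_{t-1}$ and $Z_t$, and (i) follows by induction.

For (ii), suppose first that $w_s=w_s'$. Both $\nu_s$ and $c_s$ are nondecreasing functions of their sum $c_{s-1}+z_s$. Therefore
\[
|\nu_s-\nu_s'|+|c_s-c_s'|\le|c_{s-1}-c_{s-1}'|+|z_s-z_s'|.
\]
If $w_s\ne w_s'$, this holds with $2$ added on the right. Summing over $s\le t$, it suffices to show that only $O(D)$ nodes inside $[0,t]$ contribute differently to $z$ and $z'$. Such a node either contains a level where the sequences differ or is not common to the two hierarchies.

In (A), $\chi(J)\ne0$ requires both halves of $J$ to meet the support. The first element of its right half then lies in the supporting interval. This element determines $J$ and is an odd multiple of $|J|/2$. The interval contains at most one multiple of $2^{\lceil\log L\rceil}$. So, for each of $w$ and $w'$, a given level lies in $O(\log L)$ nodes with $\chi\ne0$.

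In (B), a given level lies in $O(\log n)$ nodes. Suppose that the two sequences of nodes at height $j$ agree, descendants and labels included, outside one stretch of at most $V_j$ terms. By Lemma~\ref{lem:blocks}, the blocks that are not common cover at most $V_j+2(\rho+5)$ terms. We may therefore take $V_{j+1}=V_j/2+\rho+5$. Since $V_0=O(\log n)$, the sum of the $V_j$ over all heights is $O(D)$.
\end{proof}

\step{Rounding with staggered clocks.}

A \emph{ramp} of level $s$ is a continuous nondecreasing function $u$ of time, together with a closed interval in $[0,\infty)$ of length at most $2^{1-s}$, called its \emph{life}. The function equals zero up to the start of its life and a fixed integer from the end on. The ramp is \emph{live} at the times in its life.

Fix $\eta\in(0,1/2)$ and a power of two $M$, and put $\delta_s=2^{-s}/M$. Consider a family of ramps with two properties.
\begin{enumerate}
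\item[(R1)] At any time, $O(1)$ ramps of each level are live.
\item[(R2)] A ramp of level $s$ grows by at most $\eta$ on any interval of length $2\delta_s$.
\end{enumerate}

The \emph{ticks} of level $s$ are the positive odd multiples of $\delta_s$. Given $\lambda$, evaluate each ramp $u$ at the last tick of its level not after $\lambda$, or at zero if there is none. If the value is within $\eta$ below an integer, raise it to that integer. Call the result $\hat u$.

By (R2), either $\hat u$ is an integer within $\eta$ of $u(\lambda)$, or both numbers lie strictly between the same two consecutive integers. So every rounding of $\hat u$ is a rounding of $u(\lambda)$, and $\hat u=u(\lambda)$ unless $u$ is live. Also $|\hat u-u(\lambda)|\le\min\{\eta,u(\lambda)\}$.

Let $w_s$ be the fractional part of the sum of the $\hat u$ at level $s$. Assume that these sequences fall under (A) or (B), with a hierarchy independent of $\lambda$, and take $\nu$ from Lemma~\ref{lem:sequence}. At level $s$, list the nonintegral values $\hat u$ in a fixed order of the ramps. Round an initial segment up and the rest down, so that the total rounding error is $\nu_s-w_s$. The resulting integer $\bar u(\lambda)$ is the \emph{count} of $u$; it equals $\hat u$ when $\hat u$ is integral.

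\begin{lemma}\label{lem:ramps}
Each count $\bar u(\lambda)$ is a rounding of $u(\lambda)$. Moreover:
\begin{enumerate}
\item[(i)] $|\sum_u(\bar u(\lambda)-u(\lambda))|\le O(D)+\sum_{u\text{ live}}\min\{\eta,u(\lambda)\}$;
\item[(ii)] $\sum_u(\bar u(\lambda)-\bar u(\lambda'))_+=O(D+\log M)$ for $\lambda<\lambda'$;
\item[(iii)] suppose that the family is modified, that only $O(1)$ of the ramps added, removed, or altered are live at $\lambda$, and that the hierarchy is replaced by a neighbor; then the counts of the unaltered ramps at $\lambda$ change by $O(D)$ in total.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:sequence}(i). At a level whose nonintegral values $\hat u$ stay the same, their counts change by $|\nu_s-\nu_s'|$ in total. With (R1) and Lemma~\ref{lem:sequence}(ii), this gives (iii).

For (ii), put $\Delta=\lambda'-\lambda$. A count can fall only by one, and only if the ramp is live at both times. This requires $\Delta\le2^{1-s}$. There are at most $\log M+2$ levels with $\delta_s\le\Delta\le2^{1-s}$, and each contributes $O(1)$.

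The levels with $\delta_s>\Delta$ form an initial segment. At most one of them has a tick in $(\lambda,\lambda']$. Indeed, for $s<s'$, a tick of level $s$ is an even multiple of $\delta_{s'}$, so it is at least $\delta_{s'}$ away from every tick of level $s'$. The one exceptional level contributes $O(1)$. At all other levels of the segment the values $\hat u$ are the same at both times, and Lemma~\ref{lem:sequence}(ii) bounds their contribution by $O(D)$.
\end{proof}

\step{Jobs and classes.}

Represent the $j$th seat of state $i$ by a \emph{job} with release $(j-1)/p_i$ and deadline $j/p_i$. Its \emph{progress} rises linearly from $0$ to $1$ between these times. The total progress of the jobs of state $i$ at time $\lambda$ is $\lambda p_i$.

The scheme will \emph{serve} a set of jobs at each time, and $F_i$ will count the served jobs of state $i$. Property (S1) holds if every served job is released before $\lambda$ and every job with deadline at most $\lambda$ is served.

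State $i$ has \emph{group} $g_i=\lfloor\log p_i\rfloor$. For group $g$, divide time into cells of length $2^{-g-4}$. A \emph{class} consists of all jobs of one group whose releases lie in a given left-closed cell and whose deadlines lie in a given right-closed cell.

Within a class we use \emph{local time} $t$, measured in cells from the start of the release cell. Each job then has a release $r\in[0,1)$, a speed $v\in[1/16,1/8)$, and a deadline $d\in(\beta,\beta+1]$, where $\beta\in\{8,\dots,16\}$ depends only on the class. A class contains at most one job of each state.

Let $Y(t)$ be the total progress of the class, and let $R(t)$ be the number of its jobs with $r<t$. \emph{Reflection} replaces $t$ by $\beta+1-t$ and progress by one minus progress. It exchanges releases and deadlines. Finally, let $\kappa$ be the least number of the form $2^j-1$ that is at least $3\log n+3$. Ties between jobs are broken by state index.

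We first decide which jobs of a class go early and which go late.

\begin{lemma}\label{lem:split}
Each class can be split into a \emph{front} and a \emph{back} as follows. For $t\in[0,1]$, the number of front jobs released before $t$ is at least
\[
\begin{cases}
\lfloor R(t)/3\rfloor&\text{if }R(t)<3\kappa,\\
Y(t)+\log n+1&\text{if }R(t)\ge3\kappa.
\end{cases}
\]
The back satisfies the reflected statement. Adding one job to the class changes the side of $O(\log\log n)$ jobs.
\end{lemma}

\begin{proof}
In round $j=0,1,\dots,\log(\kappa+1)-1$, the front picks the $2^j$ remaining jobs with the earliest releases, and then the back picks the $2^j$ remaining jobs with the latest deadlines. Picking stops if the jobs run out.

Represent each unpicked job by the point $(r,\beta+1-d)\in[0,1)^2$. Sort these points by interleaving their binary digits, so that the points in any dyadic square are consecutive. Apply Lemma~\ref{lem:blocks} with the state indices as labels. Put the first job of each block in the front and the others in the back. Any five consecutive unpicked jobs then include both sides.

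Before the $l$th pick of either side, the other side has made at most $2l-1$ picks. So the front picks include at least $\min\{\kappa,\lfloor R(t)/3\rfloor\}$ jobs released before $t$. This settles the first case.

For the second case, use a binary expansion of $t$ to partition $[0,t)$ into dyadic intervals $Q_j$ of distinct lengths $2^{-j}$, $j\ge1$. Every point of $Q_j$ is within $2^{1-j}$ of $t$. Suppose that $m_j$ unpicked jobs are released in $Q_j$, and that $\varphi_j$ of them are in the front. Their points lie in $2^j$ dyadic squares, so $m_j\le5\varphi_j+4\cdot2^j$. Their progress at time $t$ is at most
\[
2^{-j-2}m_j\le\varphi_j+1.
\]
The indices $j>\log n$ together contribute at most $1/4$, and the picked jobs contribute at most $\kappa/4$. With $\varphi=\sum_j\varphi_j$, we get $Y(t)\le\varphi+\kappa/4+\log n+1$. By the choice of $\kappa$, the $\kappa+\varphi$ released front jobs number at least $Y(t)+\log n+1$. The argument for the back is identical.

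Now add a job. After every pick, the remaining set is the old remaining set plus at most one job. So each of the $O(\log\kappa)$ turns changes by $O(1)$ jobs, and the sorted sequence receives at most one insertion. That insertion affects $O(\log^*n)$ jobs.
\end{proof}

\step{Threads and slices.}

The speed of $Y$ can jump by a large factor when many jobs are released together, so $Y$ has no single time scale. We cut it into pieces that do. Let $b$ be the least integer with $b\ge10$ and $2^b\ge12\kappa/\eta$.

If a continuous nondecreasing function $U$ rises from $0$ to an integer $m$, its \emph{slices} are the functions $\min\{1,(U-l)_+\}$ for $l=0,\dots,m-1$. The \emph{window} of a slice is the interval on which its value is strictly between $0$ and $1$.

\begin{lemma}\label{lem:threads}
The progress $Y$ of a class is the sum of a \emph{remainder}, at most $\log n$ \emph{early threads}, and at most $\log n$ \emph{late threads}. Each is continuous and nondecreasing, and rises from $0$ to an integer. Early threads rise within $[0,5/2]$ and late threads within $[5/2,\beta+1]$. In local time:
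\begin{enumerate}
\item[(i)] on an interval of length $x$, the remainder grows by at most $\eta/2+O(4^b+\log n)x$;
\item[(ii)] the window of any slice of a thread has length $\ell\in[8/n,1/16]$, and the thread has slope $O(1/\ell)$ within distance $8\ell$ of that window;
\item[(iii)] all early threads vanish at any $t\in[0,1]$ with $R(t)<3\kappa$, and the late threads satisfy the reflected statement;
\item[(iv)] adding one job creates or alters $O(1)$ threads.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct the early threads on $[0,c]$ with $c=5/2$, using only $2\le c\le\beta$. The late threads come from the same construction after reflection, with $c=\beta-3/2$.

A dyadic interval $[l2^{-j},(l+1)2^{-j})\subseteq[0,1)$ has \emph{order} $j$. It is \emph{heavy} if at least $2^j$ jobs are released in it. The parent of a heavy interval is heavy, and heavy intervals have order at most $\log n$. The \emph{depth} of a job is the largest order of a heavy interval containing its release. Let $t_j$ be the right endpoint of the leftmost heavy interval of order $j$, with $t_j=\infty$ if there is none. Define
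\begin{align*}
T_j(t)={}&\sum_{\text{jobs of depth }j}v\,(t-r)_+\\
&+2^{j-4}(t-t_{j+1})_+-2^{j-5}(t-t_j)_+,
\end{align*}
omitting the last term when $j=0$. The extra terms telescope, so $\sum_jT_j=Y$ on $[0,c]$.

Let $j\ge1$ and $t_j<\infty$. Then $T_j$ vanishes up to $t_j-2^{-j}$. After $t_j$ its slope is at least $2^{j-5}$. Indeed, if the leftmost heavy interval of order $j$ has a heavy half, then $t_{j+1}\le t_j$. Otherwise all of its jobs have depth $j$, and their speeds sum to at least $2^{j-4}$. In particular, every $T_j$ is nondecreasing.

The slope of $T_j$ drops only once, by $2^{j-5}$, and it has a constant value $\sigma_j\ge2^{j-5}$ after time $1$. So it never exceeds $2\sigma_j$. An interval of order $j+1$ contains fewer than $2^{j+1}$ releases of depth $j$. Hence the slope varies by $O(2^j)$ on any interval of length $2^{-j}$, and it is $O(4^j)$ everywhere.

For each $j>b$ with $t_j<\infty$, put $\epsilon_j=3\kappa2^{-j}$ and $\mu_j=T_j(c)-\epsilon_j$. Then $\mu_j\ge\sigma_j-1\ge\sigma_j/2\ge1$. The corresponding thread is
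\[
U_j=\frac{\lfloor\mu_j\rfloor}{\mu_j}\,(T_j-\epsilon_j)_+
\]
on $[0,c]$, and it is constant afterward. The remainder is $Y$ minus all early and late threads.

(i) The difference $T_j-U_j$ is the sum of $\min\{T_j,\epsilon_j\}$ and a nondecreasing function of slope at most $2\sigma_j/\mu_j\le4$. The $\epsilon_j$ of both sides sum to at most $6\kappa2^{-b}\le\eta/2$. The $T_j$ with $j\le b$ have total slope $O(4^b)$. This proves (i) and shows that the remainder is nondecreasing.

(ii) We have $\lfloor\mu_j\rfloor/\mu_j\ge1/2$. A window of $U_j$ therefore has length at most $2^{-j}$ before $t_j$ and at most $2^{6-j}$ after $t_j$. So $\ell\le2^{7-j}\le1/16$. The slope of $Y$ is at most $n/8$, which gives $\ell\ge8/n$. Somewhere in the window, $T_j$ has slope at most $2/\ell$. Within distance $8\ell$ of the window, its slope is then at most $2/\ell+O(2^j)=O(1/\ell)$.

(iii) If $R(t)<3\kappa$ and $j>b$, then $t<\min\{t_j,t_{j+1}\}$. Every job of depth $j$ has $r\ge t_j-2^{-j}$. Thus $T_j(t)\le R(t)2^{-j}\le\epsilon_j$.

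(iv) An interval of order $j$ that becomes heavy contains exactly $2^j$ releases, so it has no heavy proper subinterval. Newly heavy intervals all contain the new release and are therefore nested. Hence there is at most one, say of order $j$. Only $t_j$ can change, and old jobs can change depth only from $j-1$ to $j$. So only $T_{j-1}$, $T_j$, and the function indexed by the depth of the new job are affected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]

\

\step{The ramps.}

Take $\eta=1/\lceil\log(nH)\rceil$ in case (A) and $\eta=n^{-2}$ in case (B). The remainder of a class of group $g$ is a ramp of level $g$, whose life is the local interval $[0,\beta+1]$.

A slice has level $s$ if the length of its window, in the original time scale, lies in $(2^{-s-1},2^{-s}]$. By Lemma~\ref{lem:threads}(ii), a slice from group $g$ satisfies
\begin{equation}\label{eq:levels}
g\le s\le g+1+\log n.
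\end{equation}
An \emph{early pool} consists of all slices of early threads, from all classes, that have a given level $s$ and whose windows begin in a given interval $[l2^{-s},(l+1)2^{-s})$. \emph{Late pools} are defined likewise. The sum of a pool is a ramp of level $s$ with life $[l2^{-s},(l+2)2^{-s}]$. This life contains each of the pool's windows and is less than four times as long. In the local time of any of its slices, it has length at most $1/4$.

The remainders and pools satisfy (R1), and they sum to $\lambda P$. At any time, the growing slices of level $s$ come from $O(\log n)$ groups by \eqref{eq:levels}, from $O(1)$ classes per group, and from $O(\log n)$ threads per class. So a pool has slope $O(2^s\log^2n)$. Together with Lemma~\ref{lem:threads}(i), this gives (R2) for a power of two $M=O((4^b+\log^2n)/\eta)$. Thus
\[
\log M=O(\log(1/\eta)+\log\log n).
\]

In case (A), the condition $\lambda p_i\le H$ and \eqref{eq:levels} show that all ramps have level at most $\log(2nH/\lambda)$. Also $w_s=0$ if $\delta_s>\lambda$. So $w$ is supported on an interval of $L=O(\log(nH))$ levels, and $D=O(\log\log(nH))$.

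In case (B), let $I$ consist of the levels that satisfy \eqref{eq:levels} with $g=g_i$ for some state $i$. Label level $s$ by the pair $(i,s-g_i)$ with the least such $i$. These labels are distinct and come from a fixed set of size at most $n(\log n+2)\le n^2$. The hierarchy does not depend on $\lambda$, and adding a state replaces it by a neighbor.

In both cases Lemma~\ref{lem:ramps} applies. Let $K_0$ be $\log\log(nH)$ in case (A) and $\log n\log^*n$ in case (B). Then $D$, $\log M$, and $\log\log n$ are all $O(K_0)$.

\step{The scheme.}

Order each early pool by the beginnings of its windows, and each late pool by their ends. Break ties by a fixed order on classes, threads, and slice numbers. At time $\lambda$, a pool $u$ \emph{takes} its first $\bar u(\lambda)$ slices.

Since $\bar u(\lambda)$ is a rounding of $u(\lambda)$, an early slice is taken only if its value is positive, and a late slice is taken whenever its value is one. No slice is taken before the life of its pool, and all are taken afterward.

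The \emph{count} $N$ of a class is the count of its remainder plus the number of its slices that are taken. List its front jobs by increasing release, followed by its back jobs by increasing deadline. The head of this list has the earliest release in the class, because the front picks first. From local time $5/2$ on, move a job with the latest deadline to the tail. Serve the first $N$ jobs of the list.

\step{Property (S1).}

We have $N=0$ for $t\le0$. For $t\in[0,1]$ no late slice is taken, so $N\le Y(t)+\log n+1$. If $R(t)\ge3\kappa$, Lemma~\ref{lem:split} shows that all served jobs are released before $t$.

If $R(t)<3\kappa$, Lemma~\ref{lem:threads}(iii) gives $N\le\lceil Y(t)\rceil\le\lceil R(t)/8\rceil$. This is zero when $R(t)=0$, and otherwise at most $\max\{1,\lfloor R(t)/3\rfloor\}$. The same conclusion follows from Lemma~\ref{lem:split} and the choice of the head.

For $t\in[1,\beta]$, every job is released and none is due. For $t\ge\beta$, the reflected argument, with the tail in place of the head, shows that all unserved jobs have deadlines after $t$.

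\step{Property (S2).}

The number of served jobs is $\sum_u\bar u(\lambda)$. By Lemma~\ref{lem:ramps}(i), it suffices to show that $\sum_{u\text{ live}}\min\{\eta,u(\lambda)\}=O(1)$. In case (B), there are $O(n^2)$ live ramps. In case (A), the ramps of level at most $\log(1/(n\lambda))$ come from states with $\lambda p_i<2/n$, so their values sum to at most $2$. Only $O(\log(nH))$ further levels occur.

\step{Property (S3).}

Let $\Delta=\lambda'-\lambda>0$. Each pool takes an initial segment of a fixed list. By Lemma~\ref{lem:ramps}(ii), the decreases of the class counts therefore sum to $O(K_0)$. The number of jobs that a class stops serving is at most the decrease of its count, plus one if its list changes in $(\lambda,\lambda']$.

By (S1), states in groups with $2^g\Delta\ge1$ lose nothing, so we may ignore these groups. In each other group, $O(1)$ lists change in the interval. Lists of group $g$ change only at odd multiples of $2^{-g-5}$. As in Lemma~\ref{lem:ramps}, at most one group with $2^{-g-5}>\Delta$ has such a multiple in the interval. At most five groups remain. Thus list changes add only $O(1)$ to the loss.

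\step{Property (S4).}

Add a state at time $\lambda$. Only the classes that receive one of its jobs are altered. Call such a class \emph{near} if its local time lies in $[-1/4,\beta+5/4]$. Each job lasts more than eight cells, so at most two classes are near. Every other altered class contributes to no live ramp, and it serves none or all of its jobs, both before and after the addition.

A thread has only $O(1)$ slices in live pools. To see this, let $\ell$ be the length of the longest such window. All these windows lie within $4\ell$ of the current time, and so within $8\ell$ of the longest one. The thread grows by $O(1)$ there, by Lemma~\ref{lem:threads}(ii).

By Lemma~\ref{lem:threads}(iv), the addition therefore inserts or removes $O(1)$ slices in live pools, and it alters at most two live remainders. The counts of the altered live pools change by $O(1)$. By Lemma~\ref{lem:ramps}(iii), the counts of the unaltered ramps change by $O(K_0)$ in total. Hence $O(K_0)$ slices of unaltered threads change status, and the served sets of the unaltered classes change by $O(K_0)$ jobs in total.

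In a near class, the remainder and the altered threads contribute to $N$ an amount within $O(1)$ of their combined value. That value changes by the progress of the new job, which is at most one. So $N$ changes by $O(K_0)$. By Lemma~\ref{lem:split}, the new list arises from the old one by inserting one job and moving $O(\log\log n)$ jobs. The served set thus changes by $O(K_0)$ jobs.

\step{Completion.}

The scheme is $O(K_0)$-stable, and Lemma~\ref{lem:reduction} gives the solution. At a given time only $O(n)$ classes contribute to live ramps. Each has at most $n$ jobs and $n$ slices, and its threads are piecewise linear with $O(n)$ rational breakpoints. The jobs of all other classes are served exactly when they are due, so they can be counted directly. The largest level is $O(\log(n\max_ip_i))$. The solution can therefore be evaluated in polynomial time.
\end{proof}

\section{A multiscale lower-bound gadget}

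A \emph{one-state comparison at house size $h$} is a comparison in which both houses have $h$ seats and at most one population changes. In this section, $c$ and $C$ are positive absolute constants.

\begin{theorem}\label{thm:lower}
For every $n\ge4$, every $h\ge4$, and every quota solution, some one-state comparison at house size $h$ has
\[
\tau\ge c\min\{\log n,\log\log h\}-C.
\]
\end{theorem}

The gadget gives the states quotas of very different sizes. A slight change of the multiplier can then bring all the larger quotas close to integers while hardly moving the smaller ones. This forces every initial segment of the states to be close to its joint quota.

Let $1\le m\le n-1$, $B=40m$, and $h\ge10B^m$. For $z\in\{0,\frac1{10},\dots,\frac9{10}\}^m$, consider the input with quotas
\[
q_j=B^j+z_j\quad(j\le m),\qquad q_j=\frac1{2nB}\quad(m<j<n).
\]
These sum to at most $2B^m$, and state $n$ has the rest of the quota. The populations are the quotas times one fixed integer. We choose that integer to clear the denominators in all of the finitely many inputs used below.

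Let $a(z)$ be the allocation of a quota solution. For $1\le t\le m$, put
\[
e_t(z)=\sum_{j\le t}(a_j(z)-q_j)+\sum_{m<j<n}a_j(z).
\]
Then
\begin{equation}\label{eq:residue}
e_t(z)\equiv-(z_1+\dots+z_t)\pmod 1.
\end{equation}

\begin{lemma}\label{lem:gadget}
Suppose that all one-state comparisons at house size $h$ have $\tau\le T$.
\begin{enumerate}
\item[(i)] Changing one coordinate $z_i$ changes $a_j(z)$ for at most $4T+4$ indices $j\le m$ other than $i$.
\item[(ii)] We always have $|e_t(z)|\le T+2$.
\item[(iii)] If $h=10B^m$ and the solution is house monotone on house sizes up to $2h$, then $|e_t(z)|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), we may assume that $z_i$ increases. First raise $p_i$, and then lower $p_n$ by the same amount. In each step the quota of the changed state moves by less than one, so its allocation moves by at most two. The gains and losses of the other states then total at most $2\tau+2$, where $\tau$ is the transfer of that step.

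For (ii) and (iii), fix $t$. Let $G$ consist of the states $j$ with $j\le t$ or $m<j<n$, and put
\[
\epsilon^+=\sum_{t<j\le m}(1-z_j)B^{-j},\qquad
\epsilon^-=\sum_{t<j\le m}z_jB^{-j}.
\]
Both numbers are at most $B^{-t}/(B-1)$.

Multiply the quotas of states $1,\dots,n-1$ by $1+\epsilon^+$. Since $10$ divides $B$, each quota with $t<j\le m$ now exceeds an integer by an amount in $[0,2/(B-1)]$. Each quota with $j\le t$ has moved by at most $2/(B-1)$. The quotas with $m<j<n$ sum to at most $1/(B-1)$. All these small terms together are at most $(2m+1)/(B-1)<1/10$.

In a quota allocation for the new input, states $1,\dots,n-1$ jointly exceed their quota by less than one, because state $n$ satisfies quota. States $t+1,\dots,m$ receive at least their lower quotas. So $G$ receives fewer than $\sum_{j\le t}q_j+11/10$ seats, and hence at most $\sum_{j\le t}q_j+1$ seats. With the factor $1-\epsilon^-$, the quotas with $t<j\le m$ lie at or just below integers. The same argument shows that $G$ then receives at least $\sum_{j\le t}q_j-1$ seats.

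Both rescalings can be carried out by changing $p_n$ alone. In the first, the quota of state $n$ does not rise, so that state gains at most one seat. The other states then lose at most $T+1$ seats in total. In the second, they gain at most $T+1$ seats. This proves (ii).

If $h=10B^m$, then $h(1+\epsilon^+)$ and $h(1-\epsilon^-)$ are integers in $[1,2h]$. We may rescale by changing the house size instead. Then $G$ loses nothing in the first case and gains nothing in the second, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $h$ is large. Take
\begin{equation}\label{eq:m}
m=\min\Bigl\{n-1,\Bigl\lfloor\frac{\log h}{2\log\log h}\Bigr\rfloor\Bigr\},
\end{equation}
so that $20B^m\le h$. Let $T$ be the largest transfer of a one-state comparison at house size $h$, and put $L=\lfloor\log_3m\rfloor$. Choose $z_1,\dots,z_{3^L}$ independently and uniformly from $\{0,1/2\}$, and set the other coordinates to zero.

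Divide $\{1,\dots,3^L\}$ recursively into thirds. For an interval $J$ of this tree, let $M_J=\max_{t\in J}e_t$ and $\omega_J=|J|/3^L$. If $J$ has thirds $J_1,J_2,J_3$, let $\Delta_J=M_{J_1}-M_{J_3}$. Then
\[
M_J-\tfrac13(M_{J_1}+M_{J_2}+M_{J_3})\ge\tfrac13|\Delta_J|.
\]
Multiply by $\omega_J$ and sum over the internal nodes. The left side telescopes to the maximum of the $e_t$ minus their average. By Lemma~\ref{lem:gadget}(ii),
\begin{equation}\label{eq:range}
\sum_J\omega_J|\Delta_J|\le6(T+2).
\end{equation}

For $i\in J_2$, let $X_{J,i}$ count the states in $J_1\cup J_3$ whose allocation changes when $z_i$ is flipped. If $X_{J,i}=0$, the flip shifts $e$ by one constant on $J_1$ and by another on $J_3$. By \eqref{eq:residue}, the first constant is an integer and the second is an odd multiple of $1/2$. So $\Delta_J$ changes by at least $1/2$. The flip preserves the distribution of $z$, and therefore
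\[
4\,\E|\Delta_J|+\E X_{J,i}\ge1.
\]

Average this over $i\in J_2$, multiply by $\omega_J$, and sum over $J$. The right side becomes $L$. For fixed $i$, the sets $J_1\cup J_3$ with $i\in J_2$ are disjoint, so $\sum_JX_{J,i}\le4T+4$. With \eqref{eq:range}, we obtain
\[
L\le24(T+2)+3(4T+4)=36T+60.
\]
The theorem follows from \eqref{eq:m}.
\end{proof}

\begin{corollary}
Let $T(n,H)$ be the minimum, over quota solutions, of the largest transfer in a comparison with at most one changed state and house sizes at most $H$. As $H\to\infty$,
\[
T(n,H)=\Theta(\log\log H)\quad\text{uniformly for }\log H\le n\le H.
\]
For large $n$ and $2^n\le H\le\infty$, the value $T(n,H)$ is $\Omega(\log n)$ and $O(\log n\log^*n)$.
\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:contrary} with Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

Theorem~\ref{thm:upper} allows a few states to suffer the Alabama paradox. This allowance cannot be withdrawn.

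\begin{theorem}\label{thm:house}
Let $n,H\ge4$. For every quota solution that is house monotone on house sizes up to $H$, some one-state comparison at a house size $h\le H$ has
\[
\tau\ge c\sqrt{\min\{n,\log H/\log\log H\}}-C.
\]
For every lottery over such solutions, some fixed one-state comparison satisfies this bound in expectation.
\end{theorem}

\begin{proof}
Define $m$ by \eqref{eq:m} with $H$ in place of $h$. We may assume that $m$ is large. Take $h=10B^m\le H/2$, let $T$ be as before, and put $S=4T+4$. Let $\mu=\lfloor(m-9)/10\rfloor$ and $\ell=\lfloor\sqrt\mu\rfloor$. For $1\le i\le\mu$, put $W_i=\{10i,\dots,10i+9\}$.

Choose the coordinates $z_{10i}$, $1\le i\le\mu$, independently and uniformly from $\{0,1/2\}$. Set $z_1=0$ and all other coordinates to $1/10$. Independently, choose $i$ uniformly from $\{\ell+1,\dots,\mu-\ell\}$ and $r$ uniformly from $\{1,\dots,\ell\}$. Let $z'$ be $z$ with $z_{10i}$ flipped, and let $V=W_{i-\ell}\cup\dots\cup W_{i+\ell}$. Consider two events.
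\begin{enumerate}
\item The allocations $a(z)$ and $a(z')$ differ on $W_{i-r}\cup W_{i+r}$.
\item For $y=z$ or $y=z'$, giving $y_1$ one of its nine other values changes the allocation on $V$.
\end{enumerate}
By Lemma~\ref{lem:gadget}(i), the first event has probability at most $S/\ell$. Each of $z$ and $z'$ is independent of $i$, so the second has probability at most $18S(2\ell+1)/(\mu-2\ell)$.

Suppose that neither event occurs, and let $y\in\{z,z'\}$. The ten values of $y_1$ shift $e$ on $V$ by constants with ten different residues modulo one. Two of these constants differ by at least $9/10$. By Lemma~\ref{lem:gadget}(iii), all shifted values lie in $[-1,1]$. So the values of $e(y)$ on $V$ span at most $11/10$.

On each block $W_j$, the values of $e(y)$ have ten different residues and span at least $9/10$. The minima of $e(y)$ on $W_{i-r}$ and $W_{i+r}$ therefore differ by at most $1/5$, for both choices of $y$. But by \eqref{eq:residue}, passing from $z$ to $z'$ changes this difference by an odd multiple of $1/2$. This is impossible.

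The two probabilities thus sum to at least one, and $S=\Omega(\sqrt m)$.

For a lottery, let $T$ bound the expected transfer of each one-state comparison at house size $h$. Lemma~\ref{lem:gadget}(iii) holds in every realization. The bound in Lemma~\ref{lem:gadget}(i) holds in expectation, because its proof uses two fixed comparisons. The two probability estimates need nothing more.
\end{proof}

\section{Interpretation as stable quantization}

Varshney \cite{V} views a quota solution as a constrained quantizer, which selects a lattice point next to the quota vector. A natural question about such a map is how much it can amplify a change in its input. In the example of the introduction, the quota vector moves by less than one in $\ell_1$ norm, while Hamilton's allocation moves by $n-1$. Nearest-point rounding can thus be very unstable. Theorem~\ref{thm:upper} shows that quota itself requires little of this instability when few populations change.

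\begin{corollary}
Under the solution of Theorem~\ref{thm:upper}(A), every comparison with $k$ changed states and house sizes at most $H$ satisfies
\[
\|a-a'\|_1\le\|q-q'\|_1+O((k+1)\log\log(nH)).
\]
\end{corollary}

\begin{proof}
For each changed state, the change in seats is within two of the change in quota. So the net change in seats on $U$ is within $2k$ of the net change in quota on $U$. The total movement on $U$ equals the absolute net change plus $2\tau$. Hence $\|a-a'\|_1\le\|q-q'\|_1+4k+2\tau$.
\end{proof}

The two logarithms have separate origins. Quotas in a house of size $H$ can occupy about $\log H$ scales, and quota forces the rounding errors of these scales to cancel along initial segments. Keeping such partial sums small in a stable way costs the logarithm of the number of scales.

\section{Conclusion and applications}

The conflict between quota and population monotonicity is unbounded even when only one state changes, but it grows very slowly. For $\log H\le n\le H$, its size is of order $\log\log H$. The results apply most directly to a recount or a court-ordered correction in a few states, and to a change in the size of the house. They also apply when identical resources are shared among many claimants whose weights are updated one at a time. In these settings, excluding the Alabama paradox entirely makes the worst-case population paradox exponentially larger.

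A factor proportional to the number of changed states is unavoidable, as a scaled version of the argument in \cite{GPP} shows. Take $2r$ small states with quota $1/2$ and two large states with quota $3r^2$. Exactly $r$ small states receive a seat. Double the populations of the other $r$, and adjust one large state so that the quota of the other becomes $3r^2+r$. The small states now have joint quota $(3r+1)/2$, and the doubled ones receive at least $r$ seats. So $r+1$ changes transfer at least $r/2-1$ seats from unchanged small states to the unchanged large one. In particular, no quota solution has a sublinear guarantee for a full census.

Three questions remain. First, our solutions use absolute population scales, and we do not know whether a homogeneous solution can match them. Second, a factor $\log^*n$ separates the bounds when the house size is unlimited. Third, we do not know whether a house monotone quota solution can attain the bound of Theorem~\ref{thm:house}.

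\section*{AI usage disclosure}
The proofs and text of this paper were produced by an AI system.

\end{document}
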